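\documentclass[12pt,fleqn,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,array}
\usepackage[english]{babel}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of the characterization of assignment games with population monotonic allocation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solymosi characterized the assignment games that admit a population monotonic allocation scheme (PMAS), and showed that in these games every core allocation extends to a PMAS.
We give a short, self-contained proof of the whole theorem.
For necessity, a known four-player inequality is applied at a largest entry of each connected block of the surplus matrix. This yields both the shape of the block and the dominance of that entry.
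For sufficiency, a core allocation $x$ is extended within each block by a single formula: player $k$ receives $\min\{x_k,w(S)\}$ in a coalition $S$ of worth $w(S)$.
The same argument proves the theorem of Xiao and Fang for matching games on arbitrary graphs. It also shows that if a matching game admits a PMAS, then each of its core allocations extends to exactly one.
\end{abstract}

\section{Introduction}\label{intro}

The assignment game of \cite{ShapleyShubik1972} models a market in which each seller can trade with at most one buyer, and each buyer with at most one seller. A nonnegative matrix lists the surpluses of the possible trades, and a coalition is worth the largest total surplus its members can realize among themselves. The core of such a game is never empty.

\cite{Sprumont1990} asked for more than a core allocation. A population monotonic allocation scheme (PMAS) divides the worth of each coalition among its members so that nobody loses when further players arrive. He found that convex games always have such a scheme, whereas a positive $2\times2$ submatrix rules one out in an assignment game.

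The complete answer for assignment games is Theorem~9 of \cite{Solymosi2024}.\footnote{Statement and formula numbers in \citep{Solymosi2024} and \citep{XiaoFang2022} refer to the arXiv versions.} A PMAS exists exactly when the matrix, apart from zero rows and columns, splits into blocks each of which is a row, a column, or $\Gamma$-shaped with a dominant corner. In that case all core allocations can be extended to a PMAS. His proof draws on several theorems of Sprumont, including the representation of games with a PMAS by sums of veto games, and on the Shapley--Shubik description of the core. It reduces schemes to essential coalitions, examines the $2\times2$ matrices case by case, splits a $\Gamma$-shaped game and its core into two summands, and finds the blocks by repeated rearrangement of the matrix.

The closest other work is that of \cite{XiaoFang2022}, who independently characterized the existence of a PMAS for matching games on arbitrary graphs. Their proof rests on ten lemmas about small induced subgraphs. For bipartite graphs it can be cut down to the following steps: a four-player inequality, a case distinction on the order of the weights along a path, the exclusion of induced four-cycles and five-vertex paths, and the identification of the remaining components as double stars. They then define one particular PMAS by cases and verify it by cases. They do not discuss the extension of arbitrary core allocations.

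Our proof of Solymosi's theorem consists of two steps.
\begin{itemize}
\item \emph{Start from a largest entry.} We use the same inequality as Xiao and Fang, but only next to a largest entry of a connected block. Adding a third player of the block to that pair does not change its worth, so terms cancel, and what remains is the required description of the block. No weights have to be compared, and no forbidden submatrices or subgraphs are needed.
\item \emph{Cap the core payoffs.} In each block one pair is worth as much as all the players together. In any monotonic game with this property, a core allocation $x$ is extended by the formula $x^S_k=\min\{x_k,w(S)\}$. Its monotonicity is evident, and its efficiency follows from the core inequalities. Neither the core nor the list of coalitional values has to be determined.
\end{itemize}
The theorem is Solymosi's, and the inequality is formula~(2) of \cite{XiaoFang2022}. The latter is one of the linear conditions of the kind by which \cite{Sprumont1990} and \cite{NordeReijnierse2002} describe the games having a PMAS. The schemes written out by Solymosi and by Xiao and Fang are instances of the capping formula. What we contribute is the argument formed by the two steps above. It uses no earlier result without proof.

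Section~\ref{prelims} contains the definitions and three short observations on general games. Section~\ref{assignmentgames} treats assignment games with veto control, and section~\ref{mainresult} completes the proof. Section~\ref{matching}, which is not needed for the main theorem, applies the same steps to arbitrary graphs and shows that the extension is unique. Closing remarks are in section~\ref{conclusion}.

\section{Preliminaries}\label{prelims}

A \emph{game} $(N,w)$ consists of a finite nonempty player set $N$ and a function $w:2^N\to\mathbb{R}$ with $w(\emptyset)=0$. It is \emph{monotonic} if $w(S)\le w(T)$ whenever $S\subseteq T$. We abbreviate $w(\{p,q\})$ to $w(pq)$, likewise for triples, and write $x(S)=\sum_{k\in S}x_k$. The \emph{core} consists of the vectors $x\in\mathbb{R}^N$ with $x(N)=w(N)$ and $x(S)\ge w(S)$ for all $S\subseteq N$. The game is the \emph{composition} of the games $(N_1,w_1),\dots,(N_m,w_m)$, $m\geq1$, if the sets $N_t$ partition $N$ and $w(S)=\sum_t w_t(S\cap N_t)$ for all $S\subseteq N$.

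\begin{definition}[\citealp{Sprumont1990}]
A \emph{PMAS} of $(N,w)$ is a family of vectors $x^S\in\mathbb{R}^S$, one for each nonempty $S\subseteq N$, such that
\begin{enumerate}
\item $x^S(S)=w(S)$; \hfill (efficiency)
\item $x^S_k\le x^T_k$ whenever $k\in S\subseteq T$. \hfill (payoff monotonicity)
\end{enumerate}
We say that the PMAS \emph{extends} the allocation $x^N$.
\end{definition}

Our first observation is the known inequality on which necessity will rest.

\begin{proposition}\label{prop:ineq}
Let $(N,w)$ admit a PMAS. If $q,r$ are distinct players and $p,s\in N\setminus\{q,r\}$, then
\begin{equation}\label{eq:path}
w(pq)+w(qr)+w(rs)\le w(pqr)+w(qrs).
\end{equation}
\end{proposition}
\begin{proof}
In coalition $\{p,q,r\}$, players $p$ and $q$ together get at least $w(pq)$, and $r$ gets at least $x_r^{\{q,r\}}$. So $w(pq)+x_r^{\{q,r\}}\le w(pqr)$. In the same way $w(rs)+x_q^{\{q,r\}}\le w(qrs)$. Add the two inequalities.
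\end{proof}

The second one produces the schemes.

\begin{proposition}\label{prop:cap}
Let $(N,w)$ be a monotonic game with $w(P)=w(N)$ for some coalition $P$ of at most two players. Then every core allocation $x$ is extended by the PMAS
\begin{equation}\label{eq:cap}
x^S_k=\min\{x_k,\,w(S)\}\qquad(k\in S\subseteq N).
\end{equation}
\end{proposition}
\begin{proof}
Since $w$ is monotonic, payoff monotonicity holds, and $w$ and $x$ are nonnegative. From $x(P)\ge w(P)=x(N)$ we see that $x$ vanishes outside $P$.

If $S\supseteq P$, then $w(S)=w(N)=x(S)$, so no payoff is reduced by the cap. Thus $x^S$ is efficient, and $x^N=x$. Any other nonempty $S$ contains at most one member of $P$, so $x_k=x(S)\ge w(S)$ for some $k\in S$. This player gets $w(S)$ and the others get $0$.
\end{proof}

The third one is the routine passage to compositions (compare Proposition~3 of \citealp{Solymosi2024}).

\begin{proposition}\label{prop:comp}
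The property ``the core is nonempty and each of its elements extends to a PMAS'' is preserved by composition.
\end{proposition}
\begin{proof}
Given a PMAS for each $(N_t,w_t)$, pay player $k\in S\cap N_t$ what the $t$-th scheme pays him in $S\cap N_t$. These payoffs are monotonic in $S$ and add up to $w(S)$, so they form a PMAS of the composition. The allocation it extends is in the core, because $x^N(S)\geq x^S(S)=w(S)$.

Now let $x$ be any core allocation. The inequalities $x(N_t)\ge w_t(N_t)$ add up to $x(N)=w(N)$, so all are equalities. Hence $x$ restricts to a core allocation of each $w_t$, and we combine extensions of these restrictions as above.
\end{proof}

\section{Assignment games}\label{assignmentgames}

Let $N$ be the disjoint union of a set $I$ of \emph{row players} and a set $J$ of \emph{column players}, and let $A=[a_{ij}]_{i\in I,j\in J}$ be a nonnegative matrix. A \emph{matching} is a set of pairwise disjoint \emph{mixed pairs} $(i,j)\in I\times J$, and its value is the sum of the corresponding entries. In the \emph{assignment game} induced by $A$, the worth $w(S)$ is the largest value of a matching within $S$. This game is monotonic, and $w(ij)=a_{ij}$. A coalition of three players is worth as much as its best pair.

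\subsection{Assignment games with a veto player}

A player is a \emph{veto player} if every coalition without him is worth $0$. In an assignment game this means that his row or column contains all the positive entries.

\begin{proposition}\label{prop:veto}
An assignment game with a veto player has a nonempty core, and each core allocation extends to a PMAS.
\end{proposition}
\begin{proof}
Giving $w(N)$ to the veto player and $0$ to the others is a core allocation. An optimal matching for $N$ has at most one pair of positive value. Apply Proposition~\ref{prop:cap} with this pair as $P$, or with $P=\emptyset$ if there is none.
\end{proof}

\subsection{Assignment games with a veto mixed pair}

Let $|I|,|J|\ge2$. We call $(i,j)$ a \emph{veto mixed pair} if every coalition containing neither $i$ nor $j$ is worth $0$, that is, if each positive entry lies in row $i$ or in column $j$.\footnote{Section~3.3 of the arXiv version of \citep{Solymosi2024} says that a coalition of positive worth must contain \emph{both} players. The matrices considered there show that \emph{at least one} is meant.} The pair and its entry are \emph{dominant} if
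\[
a_{il}+a_{kj}\le a_{ij}\qquad\text{for all rows }k\ne i\text{ and columns }l\ne j.
\]
If the positive entries are exactly the entries of row $i$ and column $j$, the matrix is \emph{$\Gamma$-shaped} with \emph{corner} $a_{ij}$. So for matrices without zero rows and columns, having a dominant veto mixed pair is the same as being $\Gamma$-shaped with a dominant corner.

\begin{proposition}\label{prop:pair}
An assignment game with a dominant veto mixed pair has a nonempty core, and each core allocation extends to a PMAS.
\end{proposition}
\begin{proof}
Let $(i,j)$ be the pair. Put $z_i=\max_{l\ne j}a_{il}$ and $z_j=a_{ij}-z_i$, and let $z$ be $0$ elsewhere. Dominance gives $z_j\geq a_{kj}\geq0$ for all rows $k\neq i$. Hence $z\ge0$ and $z_k+z_l\ge a_{kl}$ for every mixed pair $(k,l)$. Summing over an optimal matching, we get $z(S)\ge w(S)$ for every $S$. In particular $w(ij)\le w(N)\le z(N)=w(ij)$. So $z$ is in the core, and Proposition~\ref{prop:cap} applies with $P=\{i,j\}$.
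\end{proof}

\begin{example}
The matrix
\[
\begin{array}{c|ccc|}
 & 3 & 4 & 5\\
\hline
1 & 9 & 4 & 2\\
2 & 3 & 0 & 0\\
\hline
\end{array}
\]
is $\Gamma$-shaped with a dominant corner, and $x=(5,0,4,0,0)$ is in the core. Under \eqref{eq:cap}, players $1$ and $3$ receive $5$ and $4$ whenever both are present. Without player $3$, player $1$ takes the whole worth of his coalition, which is $4$, $2$ or $0$. Without player $1$, player $3$ takes the whole worth, which is $3$ or $0$. \hfill$\diamond$
\end{example}

\section{The main structural result}\label{mainresult}

We can now prove the theorem of \cite{Solymosi2024}. As in his paper, the block form of a matrix is understood up to the order of the rows and columns, and zero rows and columns are left aside.

\begin{theorem}\label{theo:main}
For the assignment game $(N,w)$ induced by a nonnegative matrix $A$, these three conditions are equivalent.
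\begin{enumerate}
\item The game admits a PMAS.
\item The nonzero rows and columns of $A$ can be ordered so as to form a block-diagonal matrix in which each block is (i) a positive row, (ii) a positive column, or (iii) $\Gamma$-shaped with a dominant corner.
\item The game is a composition of assignment games each of which has a veto player or a dominant veto mixed pair.
\end{enumerate}
When they hold, every core allocation extends to a PMAS.
\end{theorem}

\begin{proof}
$1.\Rightarrow2.$\quad
Call row $k$ and column $l$ \emph{neighbours} if $a_{kl}>0$. The isolated vertices of this graph are the zero rows and columns, and its other connected components put the rest of $A$ into block-diagonal form. Take one such block and a largest entry $a_{ij}$ in it. Then $w(ijp)=a_{ij}$ for every other player $p$ of the block.

Let $k\ne i$ be a row and $l\ne j$ a column of the block. Apply \eqref{eq:path} to the following three sequences $(p,q,r,s)$, and cancel $a_{ij}$ each time:
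\begin{align}
(j,i,l,k):&\qquad a_{il}+a_{kl}\le\max\{a_{il},a_{kl}\},\label{eq:a}\\
(i,j,k,l):&\qquad a_{kj}+a_{kl}\le\max\{a_{kj},a_{kl}\},\label{eq:b}\\
(l,i,j,k):&\qquad a_{il}+a_{kj}\le a_{ij}.\label{eq:c}
\end{align}
By \eqref{eq:a}, $a_{il}>0$ forces $a_{kl}=0$, so a neighbour $l\ne j$ of $i$ has no other neighbour. By \eqref{eq:b}, the same holds for a neighbour $k\ne i$ of $j$. Being connected, the block therefore consists of $i$, $j$ and their neighbours, and its positive entries are exactly its entries in row $i$ and column $j$. So it is a positive row, a positive column, or $\Gamma$-shaped. In the last case the corner is dominant by \eqref{eq:c}.
\medskip

$2.\Rightarrow3.$\quad
Every pair of positive value lies within a block. Hence $w$ is the composition of the games of the blocks and of a one-player game for each zero row or column. The one-player games and the games of types (i) and (ii) have a veto player. Those of type (iii) have a dominant veto mixed pair.
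\medskip

$3.\Rightarrow1.$\quad
By Propositions~\ref{prop:veto}, \ref{prop:pair} and~\ref{prop:comp}, the core is nonempty and each of its elements extends to a PMAS. This also proves the last assertion.
\end{proof}

\section{Matching games and uniqueness of the extension}\label{matching}

Consider a simple graph on $N$, not necessarily bipartite, with a positive weight $a_{pq}$ on each edge $pq$. Put $a_{pq}=0$ for nonadjacent vertices. In the associated \emph{matching game}, $w(S)$ is the largest total weight of a set of disjoint edges within $S$. The game is monotonic, and it is the composition of the games of the connected components. Assignment games are the bipartite case.

Call an edge $ij$ \emph{central} if every edge of its component contains $i$ or $j$, and $a_{ij}\ge b_i+b_j$. Here $b_i$ is the largest weight of an edge at $i$ other than $ij$, or $0$ if there is none, and $b_j$ is defined likewise.

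The equivalence below restates Theorem~11 of \cite{XiaoFang2022}. Uniqueness of the extension was noted by \cite{Solymosi2024} for $\Gamma$-shaped $2\times2$ matrices with a dominant corner.

\begin{theorem}\label{theo:matching}
A matching game admits a PMAS if and only if each component with at least two vertices has a central edge. In that case every core allocation $x$ extends to exactly one PMAS, namely
\begin{equation}\label{eq:unique}
x^S_k=\min\{x_k,\,w(S\cap C_k)\},
\end{equation}
where $C_k$ is the vertex set of the component containing $k$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $ij$ be a heaviest edge of a component $C$, so that $w(ijp)=a_{ij}$ for all other $p\in C$. Suppose that $C\setminus\{i,j\}$ contains an edge. The connected piece of $C\setminus\{i,j\}$ containing it has a vertex adjacent to $i$ or $j$, say to $i$. So some edge $km$ of this piece has an end adjacent to $i$. Name the ends so that $a_{ik}\ge a_{im}$; then $a_{ik}>0$. Now \eqref{eq:path} for $(j,i,k,m)$ gives $a_{ik}+a_{km}\le\max\{a_{ik},a_{km}\}$, which is impossible for positive numbers. Thus every edge of $C$ contains $i$ or $j$.

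For $k,l\in C\setminus\{i,j\}$, possibly equal, \eqref{eq:path} for $(l,i,j,k)$ gives $a_{il}+a_{jk}\le a_{ij}$. Hence $b_i+b_j\le a_{ij}$, which is also true if $C=\{i,j\}$.
\medskip

\emph{Sufficiency.} In a component $C$ with central edge $ij$, put $z_i=b_i$ and $z_j=a_{ij}-b_i$, and let $z$ be $0$ elsewhere. Then $z\geq 0$ and $z_p+z_q\ge a_{pq}$ on each edge of $C$, so $z(S)\ge w(S)$ for all $S\subseteq C$. It follows that $w(C)=z(C)=w(ij)$. So the game of $C$ has a nonempty core and satisfies the hypothesis of Proposition~\ref{prop:cap}. The same is trivially true of an isolated vertex. By Proposition~\ref{prop:comp} and its proof, the core of $w$ is nonempty, and \eqref{eq:unique} is a PMAS extending any given core allocation $x$.
\medskip

\emph{Uniqueness.} Let $(y^S)$ be any PMAS extending $x$. Its payoffs are nonnegative, since singletons are worth $0$. For $k\in S$ we have $y^S_k\ge y_k^{S\cap C_k}$. Summed over $k\in S$, both sides give $w(S)$, so $y^S_k=y_k^{S\cap C_k}\le w(S\cap C_k)$. Also $y^S_k\le y^N_k=x_k$. Thus $y^S\le x^S$ in every coordinate, and the two vectors are equal because both sum to $w(S)$.
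\end{proof}

\section{Conclusion}\label{conclusion}

The proof comes down to one property: in each connected block, a single pair is worth as much as the whole block. A PMAS forces this property through inequality~\eqref{eq:path} at a largest entry, and the property in turn lets us extend every core allocation by capping. Neither step depends on the market having two sides. Consequently, in every matching game that admits a PMAS, the schemes correspond one-to-one to the core allocations through formula~\eqref{eq:unique}.

\end{document}
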